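# The Cost of Bayesian Updating under Contractive Dynamics: A Three-Quarter Law for Weak Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much Bayesian updating can slow the forgetting of a nonlinear filter whose transition kernels have Dobrushin coefficient at most $\rho<1$. Suppose that the likelihoods are positive and that any two observation laws are at squared Hellinger distance at most $\eta\le(1-\rho)/9$. We prove that the exponent of the expected total variation error is at most $\log\rho+12(1-\rho)^{1/4}\eta^{3/4}+160\eta$. For fixed $\rho$ and small $\eta$, the excess over $\log\rho$ is optimal up to an absolute constant. A time-homogeneous finite model attains it in expectation, and a periodic finite model attains it almost surely. We also show that the known update factor $1+\|L\|$, where $\|L\|$ is the Dobrushin coefficient of the sensor, is sharp to first order as $\|L\|\to0$ when nothing else is known about the sensor. For weak additive Gaussian sensors and time-dependent kernels, the worst-case excess has order $\|L\|^2$. The upper bound extends to misspecified dynamics when the kernels used by the filter are contractive, with no non-expansivity assumption on the updates.

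## 1. Introduction

### 1.1. Motivation and problem statement

A filter alternates prediction, which cannot increase total variation distance, with Bayesian updating, which can. Suppose that every transition kernel has Dobrushin coefficient $\|K_t\|\le\rho<1$. Without observations, an error in the initial law decays at least as fast as $\rho^t$. We ask how much of this rate can be lost by observing the signal.

Let $\pi_t$ be the optimal filter, and let $\hat\pi_t$ process the same observations from another prior. Under the true observation law, set
$$
E_t=\|\pi_t-\hat\pi_t\|_{\rm TV},\qquad a_t=\mathbb E E_t,\qquad
\gamma=\limsup_{t\to\infty}\frac{\log E_t}{t},\qquad
\bar\gamma=\limsup_{t\to\infty}\frac{\log a_t}{t}.
$$
Markov's inequality and the Borel–Cantelli lemma give $\gamma\le\bar\gamma$ almost surely (a.s.). We call $\bar\gamma-\log\rho$ the *cost of updating*.

González, Akyildiz, Crisan and Míguez [8] characterize, through a balance identity, the updates that are non-expansive in expectation. If all updates have this property, the cost is at most zero. They charge any other update a factor $1+\|L_t\|$, where the *link operator* $L_t$ maps a state law to its observation law. This factor goes back to McDonald and Yüksel [11] and yields
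$$
\bar\gamma\le\log\rho+\log\big(1+\sup_t\|L_t\|\big).\tag{1.1}
$$
It is sharp for one update (Remark 2.3), but this does not tell us whether it can be incurred repeatedly.

Two other lines of work bear on the question. Updating does not increase expected relative entropy [3], and prediction contracts it by the Dobrushin coefficient [6]. For priors with finite relative entropy, Pinsker's inequality then gives $\bar\gamma\le\frac12\log\rho$. This loses half the exponent however weak the sensor is. Related rates based on variance decay appear in [10, 12].

For a fixed ergodic finite chain observed in white noise, the filter is asymptotically at least as stable as the signal when the noise grows [2, 7]. An expansion for two states is given in [2]. These results do not quantify the loss uniformly over models. To our knowledge, neither the order of this loss nor the sharpness of (1.1) has been determined.

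### 1.2. Contributions

Write $\kappa=1-\rho$, and let $h_t$ be the squared Hellinger diameter of the sensor at time $t$.

#### 1.2.1. The worst-case cost of a weak sensor

Fix $\rho\in(0,1)$ and let the sensor parameter tend to zero. The largest cost over all models with $\|K_t\|\le\rho$, possibly time-dependent, is as follows. The symbol $\asymp$ hides absolute constants.

| Class of sensors | Worst-case cost |
|---|---|
| $\lVert L_t\rVert\le\ell$ | $(1+o(1))\,\ell$ |
| $h_t\le\eta$ | $\asymp\kappa^{1/4}\eta^{3/4}$ |
| Standard Gaussian noise added to a function of diameter at most $s$ | $\asymp s^2$ |

The upper bound in the first row is (1.1). We prove the other five bounds.

The first row shows that (1.1) cannot be improved to first order using $\|L_t\|$ alone. The third improves it quadratically for Gaussian sensors, for which (1.1) gives order $s$. The second row is our main result, and it holds for $\gamma$ as well as $\bar\gamma$.

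The exponent $3/4$ has a simple informal explanation. Small fluctuations of the likelihood create errors of relative size $\sqrt\eta$ with random signs. The dynamics can store $T$ of these errors in separate states. At a rate $\eta$ per state, a rare observation isolates one of them and restarts the process. The gain over $T$ steps is about $T^2\eta^{3/2}$, which exceeds one when $T$ is of order $\eta^{-3/4}$.

#### 1.2.2. Misspecified dynamics

Suppose that the filter uses incorrect kernels $\hat K_t$ with $\|\hat K_t\|\le\rho$, and that the expected one-step discrepancy along the true filter is at most $\varepsilon$. If $h_t\le\eta$ and $\eta/\kappa$ is sufficiently small, we obtain
$$
\limsup_{t\to\infty}a_t\le\frac{\varepsilon}{\kappa}\Big(1+C\sqrt{\eta/\kappa}\Big).
$$
Thus the bound $\varepsilon/\kappa$, which follows from [8] for non-expansive updates, remains valid to leading order for all weak sensors. This includes cases with $\rho(1+\|L_t\|)>1$.

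### 1.3. Outline of the paper

Section 2 derives a linear recursion for the filtering error. Section 3 proves the upper bounds, and Section 4 extends them to incorrect dynamics. Section 5 gives the lower bounds, and Section 6 concludes. The longer proofs are in the appendices.

### 1.4. Notation

For a signed measure $v$, we write $v(f)=\int f\,dv$ and $\|v\|_1=|v|(\mathcal X)$. The measure with density $f$ with respect to $v$ is $fv$. If $v$ has zero mass, then $\|v\|_{\rm TV}=\frac12\|v\|_1$. For a Markov kernel,
$$
\|K\|=\sup_{x,x'}\|K(x,\cdot)-K(x',\cdot)\|_{\rm TV}.
$$
We write $Kv$ for its action on measures and $KF$ for its action on functions. The observation filtration is $\mathcal G_t=\sigma(Y_{1:t})$. Throughout, $0<\rho<1$ and $\kappa=1-\rho$.

## 2. Filtering errors under a reference law

### 2.1. Model

The state and observation spaces $\mathcal X,\mathcal Y$ are Borel subsets of Euclidean spaces. The signal has initial law $\pi_0$ and kernels $K_t$. Given the signal, the observations are independent, with densities $g_t(y\mid X_t)$ with respect to Lebesgue or counting measure. As in [8], the likelihoods are jointly measurable, strictly positive and bounded in $x$ for each $y$.

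Let $L_t(x,dy)=g_t(y\mid x)\,dy$ and
$$
h_t=\sup_{x,x'}\int\Big(\sqrt{g_t(y\mid x)}-\sqrt{g_t(y\mid x')}\Big)^2dy .
$$
The usual comparison of Hellinger and total variation distances gives $\|L_t\|^2\le h_t\le2\|L_t\|$.

The two filters are defined by
$$
\xi_t=K_t\pi_{t-1},\quad \pi_t\propto g_t(Y_t\mid\cdot)\,\xi_t,\qquad
\hat\xi_t=\hat K_t\hat\pi_{t-1},\quad \hat\pi_t\propto g_t(Y_t\mid\cdot)\,\hat\xi_t .
$$
The kernels may depend on time but not on the observations. We always assume $\|\hat K_t\|\le\rho$.

### 2.2. Splitting the likelihood

We separate the likelihood into a part controlled in $L^2$ and a part controlled in $L^1$, in the spirit of Davis's martingale decomposition [4].

**Condition $\mathrm S(\chi,\omega)$**, for $0\le\omega\le\chi$. For each $t$ there are a positive probability density $q_t$ and measurable functions $b_t,w_t\ge0$ such that
$$
r_t(x,y):=\frac{g_t(y\mid x)}{q_t(y)}=b_t(x,y)+w_t(x,y)
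$$
and, for every $x$,
$$
\int(b_t-1)^2q_t\,dy\le\chi,\qquad \int w_tq_t\,dy\le\omega .
$$

**Lemma 2.1.** *If $h_t\le\eta$ for all $t$, then $\mathrm S(9\eta,4\eta/3)$ holds.*

*Proof.* Take $q_t=g_t(\cdot\mid x_0)$ for a fixed $x_0$, and $b_t=\min(r_t,4)$. Then $(b_t-1)^2\le9(\sqrt{r_t}-1)^2$. The identity $4(z-1)^2-3(z^2-4)=(z-4)^2$ gives $w_t\le\frac43(\sqrt{r_t}-1)^2$. Integrate both inequalities against $q_t$. ∎

### 2.3. The error recursion

Let $Q$ be the law under which the $Y_t$ are independent with densities $q_t$. Write $\mathbb E^Q_t=\mathbb E^Q[\,\cdot\mid\mathcal G_t]$. Unless integrated in $y$, the functions $r_t,b_t,w_t$ are evaluated at $y=Y_t$.

The true law of $Y_{1:t}$ has density $Z_t=\prod_{i\le t}\xi_i(r_i)$ with respect to $Q$. Hence
$$
a_t=\mathbb E^Q\|V_t\|_{\rm TV},\qquad V_t:=Z_t(\pi_t-\hat\pi_t).
$$
For $f\in\{r,b,w\}$, define the random linear operator
$$
R_t^fd=f_td-d(f_t)\hat\pi_t .
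$$
Its values have zero mass, and $R_t^r=R_t^b+R_t^w$.

**Proposition 2.2.** *Under $\mathrm S(\chi,\omega)$,*
$$
V_t=R_t^r\big(\hat K_tV_{t-1}+Z_{t-1}(K_t-\hat K_t)\pi_{t-1}\big).\tag{2.1}
$$
*If $d$ is $\mathcal G_{t-1}$-measurable and has zero mass, then*
$$
\mathbb E^Q_{t-1}\|R_t^rd\|_1\le(1+\|L_t\|)\|d\|_1,\qquad
\mathbb E^Q_{t-1}\|R_t^wd\|_1\le2\omega\|d\|_1.\tag{2.2}
$$

*Proof.* Bayes' rule gives $R_t^r(\xi_t-\hat\xi_t)=\xi_t(r_t)(\pi_t-\hat\pi_t)$, which proves (2.1). For (2.2), integrate $\|R_t^fd\|_1\le|d|(f_t)+|d(f_t)|$ and use $\mathbb E^Q_{t-1}|d(r_t)|=\|L_td\|_1$. ∎

The first inequality in (2.2) is the update estimate of [8, 11].

**Remark 2.3.** Take three distinct states and the predictive laws
$$
\xi=(1-\epsilon)\delta_{x_0}+\epsilon\delta_x,\qquad \hat\xi=(1-\epsilon)\delta_{x_0}+\epsilon\delta_{x'}.
$$
As $\epsilon\to0$, their posterior distance divided by $\epsilon$ tends to $\max\{g(y\mid x),g(y\mid x')\}/g(y\mid x_0)$. By Fatou's lemma, the expected expansion factor is asymptotically at least $1+\|L(x,\cdot)-L(x',\cdot)\|_{\rm TV}$. So even for Gaussian sensors, (1.1) cannot be improved by a better uniform bound on a single update.

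## 3. Stability

### 3.1. Propagation of the square-integrable part

Fix $t_0$ and condition on $\mathcal G_{t_0}$. Starting from a zero-mass measure $v_{t_0}$ with $\|v_{t_0}\|_1=1$, define
$$
d_t=\hat K_tv_{t-1},\qquad v_t=R_t^bd_t,\qquad t>t_0 .
$$
Here and in Appendix A, expectations and the $L^2$ norm $\|\cdot\|_2$ refer to $Q$ conditioned on $\mathcal G_{t_0}$.

For a random zero-mass measure $v$, set
$$
W(v)=\sup_F\|v(F)\|_2 .
$$
The supremum is over nonrandom measurable maps $F$ from $\mathcal X$ to a separable real Hilbert space, with range of diameter at most one. The scalar version of this norm is standard in particle filtering [5]. Allowing Hilbert-valued maps lets us absorb the next observation into the test function.

A zero-mass measure satisfies $|v(F)|\le\|v\|_{\rm TV}\operatorname{diam}F$. It follows that $W(v_{t_0})\le\frac12$ and $\operatorname{diam}(\hat K_tF)\le\rho\operatorname{diam}F$. Hence $W(d_t)\le\rho W(v_{t-1})$.

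**Lemma 3.1.** *Under $\mathrm S(\chi,\omega)$, we have $W(v_t)^2\le(1+32\chi)W(d_t)^2$. Consequently,*
$$
W(d_{t_0+n})\le\tfrac12\bar\rho^{\,n},\qquad \bar\rho:=\rho e^{16\chi}.
$$

Returning to total variation costs only a factor linear in time.

**Lemma 3.2.** *If also $\chi\le\kappa$, then*
$$
\mathbb E^Q\|v_{t_0+n}\|_1\le c_n\bar\rho^{\,n},\qquad c_n:=1+\sqrt{2\chi/\kappa}\,(1+5\kappa n).
$$

Both lemmas are proved in Appendix A.

### 3.2. Convergence rates

**Theorem 3.3.** *Assume $\mathrm S(\chi,\omega)$ with $\chi\le\kappa$, and put*
$$
\beta=16\chi+12\omega+6(\kappa\chi\omega^2)^{1/4},\qquad \Gamma_n=c_n\rho^ne^{\beta n}.
$$
*For every $t$ and every $\mathcal G_t$-measurable zero-mass measure $v$,*
$$
\mathbb E^Q_t\big\|R^r_{t+n}\hat K_{t+n}\cdots R^r_{t+1}\hat K_{t+1}v\big\|_1\le\Gamma_n\|v\|_1 .
$$

*Proof.* If $\omega=0$, this is Lemma 3.2. Otherwise normalize $\|v\|_1=1$, and let $\alpha_n$ be the left side divided by $\bar\rho^{\,n}$.

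Expand $R^r=R^b+R^w$ according to the last time $t+j$, if any, at which $R^w$ is used. Apply (2.2) at that time, and apply Lemma 3.2 conditionally on $\mathcal G_{t+j}$ to the later steps. This gives
$$
\alpha_n\le c_n+2\omega\sum_{j=1}^nc_{n-j}\,\alpha_{j-1}.\tag{3.1}
$$
Put $z=\beta-16\chi$. Since $c_i\le3+8\sqrt{\chi\kappa}\,i$, summing geometric series gives
$$
2\omega\sum_{j=1}^nc_{n-j}e^{z(j-1)}
\le\Big(\frac{6\omega}{z}+\frac{16\omega\sqrt{\chi\kappa}}{z^2}\Big)(e^{zn}-1)\le e^{zn}-1 .
$$
The sequence $c_n$ is nondecreasing, so induction in (3.1) yields $\alpha_n\le c_ne^{zn}$. ∎

**Corollary 3.4.** *Let $\hat K_t=K_t$, with $\|K_t\|\le\rho$, and let the priors be arbitrary.*

(i) *If $h_t\le\eta\le\kappa/9$ for all $t$, then*
$$
\bar\gamma\le\log\rho+12\,\kappa^{1/4}\eta^{3/4}+160\,\eta .
$$

(ii) *Suppose that $Y_t$ is $H_t(X_t)$ plus standard Gaussian noise, in any dimension, with $\operatorname{diam}H_t\le s$ and $2s^2\le\kappa$. Then $\bar\gamma\le\log\rho+32s^2$.*

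*Proof.* By (2.1) and Theorem 3.3, $a_t\le\Gamma_ta_0$. For (i), use Lemma 2.1. For (ii), take $q_t=g_t(\cdot\mid x_0)$. Then $\int(r_t-1)^2q_t\,dy\le e^{s^2}-1\le2s^2$, so $\mathrm S(2s^2,0)$ holds. ∎

## 4. Model misspecification

We use the trajectory-dependent discrepancy of [8],
$$
\hat\varepsilon_{t-1}=\|(K_t-\hat K_t)\pi_{t-1}\|_{\rm TV}.
$$
The true kernels need not be contractive.

**Theorem 4.1.** *Assume $\|\hat K_t\|\le\rho$ and $\mathrm S(\chi,\omega)$ with $\chi\le\kappa$. Then*
$$
a_t\le\Gamma_ta_0+\sum_{j=1}^t\Gamma_{t-j}\,(1+\|L_j\|)\,\mathbb E\hat\varepsilon_{j-1}.
$$

*Proof.* Iterate (2.1). The term introduced at time $j$ is $R_j^r\big(Z_{j-1}(K_j-\hat K_j)\pi_{j-1}\big)$. By (2.2), its total variation norm has $Q$-expectation at most $(1+\|L_j\|)\mathbb E\hat\varepsilon_{j-1}$. Apply Theorem 3.3 to each such term and to $V_0$. ∎

**Corollary 4.2.** *There are absolute constants $c,C>0$ with the following property. If $\|\hat K_t\|\le\rho$, $h_t\le\eta\le c\kappa$ and $\mathbb E\hat\varepsilon_t\le\varepsilon$ for all $t$, then*
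$$
\limsup_{t\to\infty}a_t\le\frac{\varepsilon}{\kappa}\Big(1+C\sqrt{\eta/\kappa}\Big).
$$

*Proof.* Put $\theta=\eta/\kappa$ and use Lemma 2.1. Then $\beta\le172\kappa\theta^{3/4}$. For small $\theta$, we have $1-\rho e^\beta\ge\kappa-2\beta\ge\kappa/2$. Hence
$$
\sum_{n\ge0}\Gamma_n\le\frac{1+\sqrt{18\theta}}{\kappa-2\beta}+\frac{5\kappa\sqrt{18\theta}}{(\kappa-2\beta)^2}=\frac{1+O(\sqrt\theta)}{\kappa}.
$$
Since $\|L_j\|\le\sqrt\theta$, the claim follows from Theorem 4.1. ∎

## 5. Examples

In this section $\hat K_t=K_t$, and the two priors are suitable point masses. A *finite model* has finite state and observation spaces and strictly positive likelihoods.

In every example the signal *renews* with probability $\kappa$ at each step, meaning that it is redrawn from a law that does not depend on its current state. Thus $\|K_t\|\le\rho$.

### 5.1. A determinant criterion

We measure the separation of the filters by $2\times2$ minors, following the exterior-product approach of Atar and Zeitouni [1].

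Consider a time-homogeneous pair $(K,g)$ on finite spaces, temporarily allowing zeros in $g$. Set $M_y(x,x')=K(x,x')g(y\mid x')$. For a word $\mathbf y=(y_1,\dots,y_m)$, write $|\mathbf y|=m$ and $M_{\mathbf y}=M_{y_1}\cdots M_{y_m}$.

Let $\mathcal S$ be a nonempty family of two-point subsets of $\mathcal X$. For each $S\in\mathcal S$, let $\mathcal W_S$ be a finite set of nonempty words, none a prefix of another. Assume that for each $\mathbf y\in\mathcal W_S$, the columns of $M_{\mathbf y}$ vanish outside some $S'\in\mathcal S$. Define
$$
J_S(\mathbf y)=\frac{|\det M_{\mathbf y}[S,S']|}{\max_{x\in S}\sum_{x'}M_{\mathbf y}(x,x')},
$$
with value zero if the determinant vanishes.

**Lemma 5.1.** *Suppose that $\lambda>0$ satisfies*
$$
\sum_{\mathbf y\in\mathcal W_S}J_S(\mathbf y)\lambda^{-|\mathbf y|}>1\qquad\text{for every }S\in\mathcal S.\tag{5.1}
$$
*For all sufficiently small $\zeta>0$, the finite model with likelihood $(1-\zeta)g+\zeta/|\mathcal Y|$ has $\bar\gamma\ge\log\lambda$.*

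The proof is in Appendix B.1. This perturbation increases neither $\|L\|$ nor the Hellinger diameter.

### 5.2. Optimality of the three-quarter power

**Theorem 5.2.** *Fix $\rho\in(0,1)$. For all sufficiently small $\eta$, there is a time-homogeneous finite model with $\|K\|\le\rho$ and $h\le\eta$ such that*
$$
\bar\gamma\ge\log\rho+\tfrac1{61}\,\kappa^{1/4}\eta^{3/4}.
$$

To define the model, put
$$
T=\lceil10\,\kappa^{-1/4}\eta^{-3/4}\rceil,\quad N=4T,\quad I=\{3T,\dots,4T-1\},\quad \alpha=\eta/4,\quad s=\sqrt{\eta/2}.
$$
The state space is $\{0,\dots,N\}$. From $x$, the signal renews to $0$ with probability $\kappa$ and otherwise moves to $\min(x+1,N)$. The sensor has two modes.

- With probability $1-\alpha$ it emits a sign $\pm1$. The sign has mean $s$ in state $N$ and mean zero elsewhere.
- With probability $\alpha$ it emits a label. State $0$ emits a uniform element of $I$, a state $j\in I$ emits $j$, and all other states emit $*$.

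Then $h\le s^2+2\alpha=\eta$. Appendix B.2 verifies (5.1).

The same loss can occur along typical observation sequences.

**Theorem 5.3.** *There is an absolute constant $c>0$ with the following property. For fixed $\rho\in(0,1)$ and all sufficiently small $\eta$, some finite model with periodic kernels and likelihoods has $\|K_t\|\le\rho$, $h_t\le\eta$ and*
$$
\gamma\ge\log\rho+c\,\kappa^{1/4}\eta^{3/4}\qquad\text{a.s.}
$$

The construction and proof are in Appendix B.4.

### 5.3. Erasure sensors

**Proposition 5.4.** *Let $\rho,\theta\in(0,1)$ and $\ell\in(0,1]$. Suppose that $\ell$ is sufficiently small in terms of $(\rho,\theta)$, or that $\rho$ is sufficiently small in terms of $\theta$. Then some time-homogeneous finite model has $\|K\|\le\rho$, $\|L\|\le\ell$ and*
$$
\bar\gamma\ge\log\rho+\log(1+\theta\ell).
$$

*Proof.* Fix $n\ge1$. The states are $(\sigma,a)$, with $\sigma=\pm1$ and $0\le a\le n$. At a renewal the state becomes $(\pm1,0)$ with equal probabilities. Otherwise $a$ becomes $\min(a+1,n)$.

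The sensor emits a blank with probability $1-\ell$. Otherwise $(\sigma,n)$ emits $\sigma$, $(\sigma,0)$ emits $-\sigma$, and the remaining states emit $*$. Thus the symbol $\sigma$ comes only from $S_\sigma=\{(-\sigma,0),(\sigma,n)\}$.

Start in $S_\sigma$, and consider $m-1$ blanks followed by $\sigma'$, where $m\ge n$. The two rows of $M_{\mathbf y}[S_\sigma,S_{\sigma'}]$ are $(1-\ell)^{m-1}\ell$ times
$$
\Big(\frac\kappa2,\ \frac{\rho^n\pm\rho^m}{2}\Big).
$$
Therefore $J\ge(1-\ell)^{m-1}\ell\rho^m\kappa/(\kappa+2\rho^n)$. With $\lambda=\rho(1+\theta\ell)$, summing over $\sigma'$ and $m\ge n$ gives
$$
\sum J\lambda^{-m}\ge\frac{2}{1+\theta}\cdot\frac{\kappa}{\kappa+2\rho^n}\Big(\frac{1-\ell}{1+\theta\ell}\Big)^{n-1}.
$$
This exceeds one if we first take $n$ large and then $\ell$ small. It also exceeds one if $n=1$ and $\rho$ is small. Truncate the sum and apply Lemma 5.1. ∎

### 5.4. Gaussian sensors

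**Proposition 5.5.** *Fix $\rho\in(0,1)$. For all sufficiently small $s$, there are a four-state signal with periodic kernels satisfying $\|K_t\|\le\rho$ and a function $H$ with values in $\{0,s\}$ such that observing $H(X_t)$ in standard Gaussian noise gives*
$$
\bar\gamma\ge\log\rho+s^2/50 .
$$

The proof is in Appendix B.5.

## 6. Conclusions

Arbitrarily weak observations can make a filter forget at a strictly slower exponential rate than the Dobrushin rate of its signal. The non-expansivity hypothesis in [8] therefore cannot be dropped at no cost in the exponent. For fixed $\rho$ and weak sensors, we have determined this cost to first order in the link norm. We have determined it up to absolute constants in terms of the Hellinger diameter, and for Gaussian sensors.

The three-quarter examples use a number of states that grows as $\eta\to0$, and the almost-sure example is periodic. We have not determined the optimal constant, or whether a time-homogeneous model attains the same almost-sure order. Our upper bounds do not cover kernels chosen from past observations.

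## Appendix A. Technical proofs of Section 3

Put $u_t=b_t-1$ and $\bar u_t(x)=\int u_tq_t\,dy=-\int w_tq_t\,dy$. Then
$$
|\bar u_t|\le\chi,\qquad \int b_tq_t\,dy\le1,\qquad \int b_t^2q_t\,dy\le1+\chi .
$$
The last bound shows inductively that $\|v_t\|_1$ is square integrable. We often omit the index $t$. Since $d$ has zero mass, $d(b)=d(u)$.

### A.1. Proof of Lemma 3.1

Let $D=W(d)$, and let $F$ take values in the unit ball of a Hilbert space $\mathsf H$. The map $x\mapsto u(x,\cdot)F(x)$ takes values in the ball of radius $\sqrt\chi$ of $L^2(q;\mathsf H)$. Under $Q$, the observation $Y_t$ is independent of $d$. The definition of $W$ therefore gives
$$
\|d(uF)\|_2\le2\sqrt\chi\,D,\qquad \|d(\bar uF)\|_2\le2\chi D.\tag{A.1}
$$
These bounds include the scalar case $F=1$.

The Hellinger affinity of $\hat\pi_t$ and $\hat\xi_t$ is $\hat\xi(\sqrt r)/\sqrt{\hat\xi(r)}$. Squared total variation is at most one minus the squared affinity, so
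$$
\|\hat\pi_t-\hat\xi_t\|_{\rm TV}^2\le1-\frac{\hat\xi(\sqrt r)^2}{\hat\xi(r)}
=\min_{c\in\mathbb R}\hat\xi\big((c\sqrt r-1)^2\big)\le\hat\xi\big((\sqrt r-1)^2\big).
$$
Since $(\sqrt r-1)^2\le2(b-1)^2+2w$, it follows that
$$
\mathbb E^Q_{t-1}\|\hat\pi_t-\hat\xi_t\|_{\rm TV}^2\le4\chi.\tag{A.2}
$$

Now let $\operatorname{diam}F\le1$. After subtracting a constant, we may also assume $|F|\le1$. Write
$$
v_t(F)=d(F)+G,\qquad G=d(uF)-d(u)\hat\pi_t(F).
$$
By (A.1), $\|G\|_2\le4\sqrt\chi D$. Moreover,
$$
\mathbb E^Q_{t-1}G=d(\bar uF)-d(\bar u)\hat\xi_t(F)-\mathbb E^Q_{t-1}\big[d(u)\,(\hat\pi_t-\hat\xi_t)(F)\big].
$$
By (A.1), (A.2) and the conditional Cauchy–Schwarz inequality, these three terms have $L^2$ norms at most $2\chi D$, $2\chi D$ and $4\chi D$. Since $d(F)$ is $\mathcal G_{t-1}$-measurable,
$$
\|v_t(F)\|_2^2\le D^2+2D\cdot8\chi D+16\chi D^2=(1+32\chi)D^2 .
$$
Take the supremum over $F$ and iterate. ∎

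### A.2. Proof of Lemma 3.2

Each update subtracts $d_t(u_t)\hat\pi_t$ from the error. We spread this subtraction over time so that successive corrections can cancel. Define $m_{t_0}=0$ and
$$
m_t=\rho^2\hat\xi_t(b_t)\,m_{t-1}+d_t(u_t),\qquad \nu_t=v_t+m_t\hat\pi_t .
$$

*The scalar process.* Let $t=t_0+n$ and $D=W(d_t)\le\frac12\bar\rho^{\,n}$. We have $\mathbb E^Q_{t-1}[\hat\xi(b)^2]\le1+\chi$ and $\mathbb E^Q_{t-1}[\hat\xi(u)^2]\le\chi$. By (A.1), the variable
$$
\mathbb E^Q_{t-1}[\hat\xi(b)d(u)]=d(\bar u)+\mathbb E^Q_{t-1}[\hat\xi(u)d(u)]
$$
has $L^2$ norm at most $4\chi D$. Therefore
$$
\begin{aligned}
\|m_t\|_2^2&\le\rho^4(1+\chi)\|m_{t-1}\|_2^2+8\chi\rho^2\|m_{t-1}\|_2D+4\chi D^2\\
&\le\rho^4(1+5\chi)\|m_{t-1}\|_2^2+8\chi D^2\\
&\le\rho^2\bar\rho^{\,2}\|m_{t-1}\|_2^2+2\chi\bar\rho^{\,2n}.
\end{aligned}
$$
Since $1-\rho^2\ge\kappa$, iteration gives
$$
\|m_{t_0+n}\|_2\le\sqrt{2\chi/\kappa}\;\bar\rho^{\,n}.\tag{A.3}
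$$

*The measure-valued process.* Any signed measure $\nu$ is the sum of a zero-mass measure of norm $\|\nu\|_1-|\nu(\mathcal X)|$ and a measure of norm $|\nu(\mathcal X)|$. Hence
$$
\|\hat K_t\nu\|_1\le\rho\|\nu\|_1+\kappa|\nu(\mathcal X)|.\tag{A.4}
$$
Using $\hat\xi(r)\hat\pi_t=r\hat\xi$, we find
$$
\nu_t=b\,\hat K_t\big(\nu_{t-1}-(1-\rho^2)m_{t-1}\hat\pi_{t-1}\big)+\rho^2m_{t-1}\big(w\hat\xi-\hat\xi(w)\hat\pi_t\big).
$$
The argument of $\hat K_t$ has mass $\rho^2m_{t-1}$. Apply (A.4), together with $\int bq\,dy\le1$, $1-\rho^2\le2\kappa$ and $\omega\le\kappa$. This yields
$$
\mathbb E^Q_{t-1}\|\nu_t\|_1\le\rho\big(\|\nu_{t-1}\|_1+5\kappa|m_{t-1}|\big).
$$
By (A.3),
$$
\mathbb E^Q\|\nu_{t_0+n}\|_1\le\bar\rho^{\,n}\big(1+5\kappa n\sqrt{2\chi/\kappa}\big).
$$
Finally, use $\|v_t\|_1\le\|\nu_t\|_1+|m_t|$ and (A.3). ∎

## Appendix B. Technical proofs of Section 5

For probability measures $\mu,\nu$ and disjoint sets $A,B$, the function $\nu(B)1_A-\nu(A)1_B$ has oscillation at most one. Hence
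$$
|\mu(A)\nu(B)-\mu(B)\nu(A)|\le\|\mu-\nu\|_{\rm TV}.\tag{B.1}
$$
A weighted sum $\Sigma$ of independent fair signs satisfies $\mathbb E\Sigma^4\le3(\mathbb E\Sigma^2)^2$. The Hölder and Paley–Zygmund inequalities then give
$$
\mathbb E|\Sigma|\ge\big(\tfrac13\mathbb E\Sigma^2\big)^{1/2},\qquad
\mathbb P\big(\Sigma^2\ge\tfrac12\mathbb E\Sigma^2\big)\ge\tfrac1{12}.\tag{B.2}
$$

### B.1. Proof of Lemma 5.1

Discard words with $J_S(\mathbf y)=0$. For the remaining words, both row sums indexed by $S$ are positive. Choose $\tau<1$ so that (5.1) still holds with $\tau J_S$ in place of $J_S$.

Start the filters at the two points of some $S\in\mathcal S$. After an observation string in the perturbed model, let $\sigma,\hat\sigma$ be the unnormalized filters. Let $\Omega(S)$ be their $2\times2$ minor on $S$. The string has probability $\sigma(\mathcal X)$. By (B.1), its contribution to the expected error is at least $|\Omega(S)|/\hat\sigma(\mathcal X)$.

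Call the pair *concentrated on $S$* if every other minor is at most $\epsilon|\Omega(S)|$ in absolute value and $\hat\sigma(S^c)\le\epsilon\hat\sigma(\mathcal X)$. The initial pair has this property.

Append $\mathbf y\in\mathcal W_S$ to a concentrated pair. Both vectors are multiplied by $M_{\mathbf y}+O(\zeta)$, with the following effects.

- By the Cauchy–Binet formula, the new minor on $S'$ is $\Omega(S)\big(\det M_{\mathbf y}[S,S']+O(\epsilon+\zeta)\big)$. Every other new minor is $O(\zeta)|\Omega(S)|$.
- The mass of $\hat\sigma$ is multiplied by a number within $O(\epsilon+\zeta)$ of the interval between the two positive row sums. Its new mass outside $S'$ is $O(\zeta)\hat\sigma(\mathcal X)$.

The constants are uniform because there are finitely many words. Choose $\epsilon$ small, and then $\zeta$ small. The new pair is concentrated on $S'$, and the lower bound on the contribution is multiplied by at least $\tau J_S(\mathbf y)$.

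By the prefix condition, distinct sequences of $n$ admissible words give distinct strings. Consequently, for every $n$,
$$
\sum_{t\ge0}\lambda^{-t}a_t\ge\Big(\min_{S\in\mathcal S}\sum_{\mathbf y\in\mathcal W_S}\tau J_S(\mathbf y)\lambda^{-|\mathbf y|}\Big)^n .
$$
The series therefore diverges, and $\bar\gamma\ge\log\lambda$. ∎

### B.2. Proof of Theorem 5.2

Limits are taken as $\eta\to0$ with $\rho$ fixed. Let $\mathcal S=\{\{0,i\}:i\in I\}$. For every $S$, use the words $(y_1,\dots,y_{m-1},j)$ in which the $y_t$ are signs, $j\in I$ and $5T\le m<6T$. None is a prefix of another, and $S'=\{0,j\}$.

*The determinant.* With $\mathbb E_x$ denoting expectation over the signal started at $x$, put
$$
Z_l^x=\mathbb E_x\prod_{t=1}^l\big(1+sy_t1_{\{X_t=N\}}\big),\qquad n=m-j-1\in[T,3T-2].
$$
The event $X_m=j$ requires a renewal at time $n+1$ and none afterwards. The signs emitted from that renewal onwards are fair. With $p_m=((1-\alpha)/2)^{m-1}$, we obtain
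$$
M_{\mathbf y}(x,0)=p_m\frac{\kappa\alpha}{T}Z_{m-1}^x,\qquad
M_{\mathbf y}(x,j)=p_m\kappa\alpha\rho^jZ_n^x .
$$
Thus
$$
J_{\{0,i\}}(\mathbf y)=\frac{p_m\kappa\alpha\rho^j|\Delta|}{\max_{x\in\{0,i\}}\big(Z^x_{m-1}+T\rho^jZ^x_n\big)},
\qquad \Delta=Z^0_{m-1}Z^i_n-Z^i_{m-1}Z^0_n.\tag{B.3}
$$

*The denominator.* Let $\tau$ be the first renewal time, which is geometric with parameter $\kappa$. A visit to $N$ after $\tau$ requires $N$ consecutive steps without renewal. For $l<6T$, uniformly in the signs and in $x$,
$$
Z_l^x\le\mathbb E(1+s)^{\tau-1}+6T\rho^{4T}(1+s)^{6T}=1+o(1).
$$
Also $T\rho^j\le T\rho^{3T}\to0$. The denominator in (B.3) is therefore eventually at most $2$.

*The numerator.* Let $Q$ make the signs independent and fair, so that each $Z^x$ is a martingale. For $l<N$ we have $Z_l^0=1$. A signal started at $i$ can occupy $N$ before time $N$ only if it has not renewed. Hence
$$
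Z_l^i-Z_{l-1}^i=s\rho^ly_l\prod_{t=N-i}^{l-1}(1+sy_t),\qquad N-i\le l<N .
$$
Set $p=\lceil1/\kappa\rceil$. For small $\eta$, we have $N-i\le n$ and $n+p<N$. Conditioning on the first $n+p$ signs gives
$$
\mathbb E^Q[\Delta\mid y_{1:n+p}]=Z_n^i-Z_{n+p}^i .
$$
In this difference, the common factor $\prod_{t=N-i}^n(1+sy_t)$ is positive, has mean one and is independent of the later signs. The remaining products are uniformly $1+o(1)$, since $p$ is fixed. Therefore
$$
\mathbb E^Q|\Delta|\ge s\rho^{n+1}\Big(\mathbb E^Q\Big|\sum_{a=0}^{p-1}\rho^ay_{n+1+a}\Big|-o(1)\Big)\ge\frac{s\rho^{n+1}}{3\sqrt\kappa}.
$$
The last step uses (B.2) and $\sum_{a<p}\rho^{2a}\ge(1-e^{-2})/(2\kappa)$.

*Summation.* For each $(m,j)$, the sum of (B.3) over the signs is at least $(1-\alpha)^{m-1}\alpha s\sqrt\kappa\,\rho^m/6$. There are $T^2$ such pairs. With $\lambda=\rho e^{1/(6T)}$, the left side of (5.1) is at least
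$$
(1-\alpha)^{6T}\,\frac{T^2\alpha s\sqrt\kappa}{6e}\longrightarrow\frac{100}{24\sqrt2\,e}>1 .
$$
Lemma 5.1 gives $\bar\gamma\ge\log\rho+1/(6T)$, which proves the theorem. ∎

### B.3. Periodic models with two classes

Suppose that a model has period $m$. Call $\{0\}$ class $0$ and its complement class $1$. Assume that the first kernel of each period depends on the current state only through its class.

Let $Q$ be a reference law for a block of $m$ observations. Let $Z^c$ be the likelihood of a block relative to $Q$, starting from class $c$. Let $U^c$ be the contribution to $Z^c$ from paths ending in class $1$. The block acts on unnormalized class probabilities by a $2\times2$ matrix with row sums $Z^0,Z^1$ and determinant
$$
\Delta=Z^0U^1-Z^1U^0 .
$$
Put $Z^*=\max(Z^0,Z^1)$, and start the filters in different classes. Determinants multiply, and each normalizing constant is at most the product of the $Z^*$. By (B.1), with $\mathbf Y_i$ denoting the $i$th block,
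$$
E_{nm}\ge\prod_{i=1}^n\frac{|\Delta(\mathbf Y_i)|}{Z^*(\mathbf Y_i)^2},\qquad
a_{nm}\ge\Big(\mathbb E^Q\frac{|\Delta|}{Z^*}\Big)^n.\tag{B.4}
$$

### B.4. Proof of Theorem 5.3

*Construction.* Let $C_0$ be a large absolute constant, and put
$$
T=\lceil C_0\kappa^{-1/4}\eta^{-3/4}\rceil,\qquad m=4T+2,\qquad s=\sqrt\eta .
$$
Limits are again taken as $\eta\to0$ with $\rho$ fixed. Note that $\eta T\to0$.

The states are $0$, $A$ and *registers* $1,\dots,T$. A renewal sends the signal to $0$. In the absence of a renewal, the signal stays in place except for the following moves in each period.

- At step $1$, every nonzero state moves to $A$.
- At step $j+1$, for $1\le j\le T$, state $0$ moves to register $j$.
- At step $m$, state $A$ stays with probability $\theta$ and otherwise moves to $0$. We choose $\theta\in[0,1]$ below.

The observations are uninformative except in two phases.

- At steps $1,\dots,T$, the sensor emits a sign $y_t$. Its mean is $s$ in state $A$ and zero elsewhere.
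- At the *reading steps* $3T+2,\dots,4T+1$, states $0$ and $A$ emit from the law $q$ that gives mass $T^{-2}$ to each of $1,\dots,T$ and the remaining mass to a blank. Register $j$ emits from $(1-\eta/2)q+(\eta/2)\delta_j$.

Adding independent dummy coordinates gives a common alphabet with positive likelihoods. In both phases, $h_t\le\eta$.

Let $Q$ be the block law when the state is always $0$. Let $P_c=Z^cQ$, with expectation $\mathbb E_c$. Neither $Z^c$ nor $P_c$ depends on $\theta$.

*Step 1: normalizing constants.* For $n\le T$, set
$$
\Pi_n=\prod_{t\le n}(1+sy_t),\qquad \Lambda_n=1+s\sum_{t\le n}\rho^ty_t\Pi_{t-1}.
$$
The likelihood ratio of the first $n$ observations is $1$ from class $0$ and $\Lambda_n$ from class $1$. Summing a geometric series shows that $\Lambda_n=1+o(1)$ uniformly. Also $\Pi_n\to1$ in $L^2(Q)$, uniformly in $n\le T$.

Let $\mathsf n$ be the number of nonblank reading symbols. A path occupying a register during reading must avoid renewal in the $2T$ preceding steps. Its likelihood ratio during reading is at most $(1+\eta T^2)^{\mathsf n}$. Hence
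$$
\max\{|Z^0-1|,\ |Z^1-\Lambda_T|\}\le2\rho^{2T}(1+\eta T^2)^{\mathsf n},\qquad Z^0\ge1-\rho^{2T}.\tag{B.5}
$$
Given any hidden path, the reading symbols are independent, and each is nonblank with probability at most $2/T$. Under $Q$, $P_0$ and $P_1$, the expectation of $(1+\eta T^2)^{\mathsf n}$ is therefore at most $e^{2\eta T^2}=e^{o(T)}$. By (B.5) and Jensen's inequality,
$$
\|P_c-Q\|_{\rm TV}\to0,\qquad \mathbb E_c\log Z^*\le o(1).\tag{B.6}
$$

*Step 2: a bound for every block.* The determinant $\Delta$ is affine in $\theta$, with slope $Z^0\rho^m\Pi_T$. Thus
$$
\Delta^*:=\max_{0\le\theta\le1}|\Delta|\ge\tfrac14\rho^m\Pi_T.\tag{B.7}
$$
Given the hidden path, every sign has nonnegative mean. Therefore
$$
\mathbb E_c\log\Pi_T\ge\tfrac T2\log(1-s^2)=-o(1).
$$

*Step 3: a large gain with fixed probability.* Suppose that exactly one reading symbol is nonblank and that its value is $j\in[2,T/2]$. Under $Q$, this event is independent of the signs, and its probability tends to $1/(2e)$.

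A path that stays in a register other than $j$ has reading likelihood ratio $\theta_0=(1-\eta/2)^T$. For register $j$, the ratio is $\theta_0+R$, where $R\sim\eta T^2/2$.

From class $0$, the nonzero states have total weight $\rho$ at time $T+1$, and register $j$ has weight $\kappa\rho^{T+1-j}$. From class $1$, these weights are multiplied by $\Lambda_T$ and $\Lambda_{j-1}$, respectively. At $\theta=\theta_0$, this gives
$$
U^0=\theta_0\rho^{m-T}+R\kappa\rho^{m-j},\qquad
U^1=\theta_0\rho^{m-T}\Lambda_T+R\kappa\rho^{m-j}\Lambda_{j-1}.
$$
By (B.5),
$$
\Delta=R\kappa\rho^{m-j}(\Lambda_{j-1}-\Lambda_T)+O(T^4\rho^{m+T}).
$$
Since $\sum_{a\ge0}\rho^a((1+s)^a-1)\to0$, we have, uniformly,
$$
\Lambda_T-\Lambda_{j-1}=s\rho^j\Pi_{j-1}(\Sigma_j+o(1)),\qquad \Sigma_j=\sum_{a=0}^{T-j}\rho^ay_{j+a}.
$$
For small $\eta$, $\mathbb E^Q\Sigma_j^2\ge1/(2\kappa)$. By (B.2), $|\Sigma_j|\ge1/(2\sqrt\kappa)$ with $Q$-probability at least $1/12$. Moreover, $R\kappa s\to C_0^2\sqrt\kappa/2$.

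Now use $\Pi_{j-1},\Pi_T\to1$ in probability, (B.6) and $24e<70$. For small $\eta$ and $c=0,1$,
$$
P_c\Big(\Delta^*\ge\frac{C_0^2}{2}\cdot\frac{\rho^m\Pi_T}{4}\Big)\ge\frac1{70}.
$$
Together with Step 2, this yields
$$
\mathbb E_c\log\frac{\Delta^*}{\rho^m}\ge\frac1{70}\log\frac{C_0^2}{2}-\log4-o(1).\tag{B.8}
$$

*Step 4: choosing $\theta$.* We exclude near cancellations by averaging a logarithm over a parameter, an idea related to Herman's method [9].

Let $f$ be a nonzero affine function on $[0,1]$. For $0<z<1$, the set $\{|f|\le z\max|f|\}$ has length at most $2z$. Hence
$$
\int_0^1\log\frac{\max|f|}{|f(\theta)|}\,d\theta\le1+\log2 .
$$
Apply this to $\Delta$ for each block, and average under $P_0+P_1$. The integrand is nonnegative, so some $\theta$ satisfies $\mathbb E_c\log(\Delta^*/|\Delta|)\le4$ for both classes. Fix this $\theta$. Every block has positive probability, so $\Delta$ never vanishes.

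By (B.6) and (B.8), we can choose the absolute constant $C_0$ so that, for small $\eta$,
$$
\psi:=\log\frac{|\Delta|}{\rho^m(Z^*)^2}\qquad\text{satisfies}\qquad \mathbb E_c\psi\ge1,\quad c=0,1 .
$$
The function $\psi$ is bounded because there are finitely many blocks. Given the hidden and observed past, the next block has law $P_0$ or $P_1$. The strong law for bounded martingale differences gives
$$
\liminf_{n\to\infty}\frac1n\sum_{i=1}^n\psi(\mathbf Y_i)\ge1\qquad\text{a.s.}
$$
By (B.4), $\gamma\ge\log\rho+1/m$ a.s. The theorem follows with constant $1/(5C_0)$. ∎

### B.5. Proof of Proposition 5.5

Use the states $0,A,A',B$, and let $H=s1_{\{A'\}}$, with $s\le1$. Put $p=\lceil16/s^2\rceil$ and $m=n+p$, where $n\ge1$ will depend only on $\rho$.

A renewal sends the signal to $0$. Otherwise the signal stays in place, with two exceptions in each period. At step $1$, state $0$ moves to $B$ and every other state moves to $A$. At step $n+1$, state $A$ moves to $A'$.

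Let $Q$ be the law of pure noise, and let $\Lambda$ be the likelihood ratio for a shift by $s$ in the last $p$ observations. In the notation of Appendix B.3,
$$
Z^0=1,\qquad U^0=\rho^m,\qquad U^1=\rho^m\Lambda,\qquad \mathbb E^Q|Z^1-1|\le2\rho^n .
$$
With $\Phi$ the standard normal distribution function,
$$
\mathbb E^Q|\Lambda-1|\ge4\Phi(2)-2>1.9,\qquad \mathbb E^Q\Lambda^2\le e^{17}.
$$
Since $1-1/Z^*\le|Z^1-1|^{1/2}$, we have
$$
\frac{|\Delta|}{\rho^mZ^*}=\frac{|\Lambda-Z^1|}{Z^*}\ge|\Lambda-1|\big(1-|Z^1-1|^{1/2}\big)-|Z^1-1|.
$$
By the Cauchy–Schwarz inequality, the right side has expectation at least $1.9-(2e^{17}\rho^n)^{1/2}-2\rho^n$. Choose $n$ so that this is at least $3/2$. For small $s$ we have $m\le17/s^2$, and (B.4) gives
$$
\bar\gamma\ge\log\rho+\frac{\log(3/2)}{m}\ge\log\rho+\frac{s^2}{50}.\qquad∎
$$
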